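# Counting the Translates at Which Two Planar Walks Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp, Luby and Madras estimate the number of translates of one self-avoiding walk that meet another, by an algorithm that treats the walks as arbitrary point sets. We ask how much is gained from the fact that walks are connected. For two walks of at most $m$ steps in the square lattice, we prove that at most $m^2/2^{\Omega(\sqrt{\log m})}$ translates touch without meeting. This is optimal up to the constant in the exponent. It also closes, in the same sense, the gap in the known bounds on the number of ways to join two polyominoes. We use the proof to count the meeting translates exactly and deterministically in time $m^2/2^{\Omega(\sqrt{\log m})}$. Under the Orthogonal Vectors hypothesis the exponent 2 cannot be lowered, even for self-avoiding walks. For additive error $\varepsilon m^2$, with $\varepsilon$ small and $m$ large in terms of $\varepsilon$, the deterministic complexity is $2^{\Theta(\log^2(1/\varepsilon))}$, while a Monte-Carlo algorithm needs only expected time $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

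## 1. Introduction

A *walk* with $m$ steps is a sequence $a=(a_0,\dots,a_m)$ of points of $\mathbb Z^2$ in which consecutive points are equal or adjacent. It is *self-avoiding* if its points are distinct. For two walks $a$ and $b$, the translates of $b$ that meet $a$ form the set
$$D=D(a,b)=\{a_i-b_j\}.$$
In polymer terms, $|D|$ is the area that one chain excludes to the other. Section 7 of [KLM] computes $|D|$ in time $O(m^2\log m)$, and estimates it to relative error $\varepsilon$, with failure probability $\delta$, in time $O(m\log m\cdot\log(1/\delta)/\varepsilon^2)$. Neither algorithm uses connectivity.

Connectivity ought to help. Two plane curves that cross transversally still cross after a small displacement, so a rough picture of the walks should decide most translates. The difficult translates are the *near misses*. For $s\ge1$ let
$$\partial_sD=\{t\in\mathbb Z^2\setminus D:\ \operatorname{dist}(t,D)\le s\}.$$
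How large can this set be, and what does the answer imply for computing $|D|$?

Throughout, $m\ge 2$, logarithms are to base 2, and $c,C$ denote positive absolute constants. Running times refer to a random access machine with $O(\log m)$-bit words.

**Near-Miss Theorem.** *For any two walks in $\mathbb Z^2$ with at most $m$ steps and any integer $1\le s\le m$,*
$$|\partial_sD|\le C\,m^2\,2^{-c\sqrt{\log(m/s)}}.$$
*For every $m$ there are self-avoiding walks with at most $m$ steps for which $|\partial_1D|\ge m^2\,2^{-C\sqrt{\log m}}$.*

*Proof.* The upper bound is proved in Section 3 and the lower bound in the Appendix. □

The upper bound is the main result. The closest earlier work is by Asinowski, Barequet, Ben-Shachar, Osegueda and Rote [ABBOR], who count the *compositions* of two polyominoes, that is, the placements in which they touch without overlapping. For polyominoes of size $m$ they construct $m^2/2^{O(\sqrt{\log m})}$ compositions, against an upper bound of $O(m^2)$. Our lower bound adapts their construction. Since a polyomino of size $m$ is the point set of a walk with at most $2m$ steps, our upper bound shows that their construction is optimal up to the constant in the exponent. We know of no earlier bound of the form $o(m^2)$.

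For *monotone* walks, Chan and Lewenstein [CL] compute the sumset deterministically in time $O(m^{1.864})$. For general walks we know of no earlier exact algorithm that saves more than a power of $\log m$ over quadratic time. Section 4 saves a factor $2^{\Omega(\sqrt{\log m})}$. Section 5 treats additive approximation, and Section 6 gives a conditional lower bound for the exact problem.

## 2. A Naive Coarse-Graining Algorithm

The obvious method keeps every $s$th point of each walk, forms the differences of these points, and thickens the result by $s$. This gives a set between $D$ and $D\cup\partial_sD$. It has two defects. We have as yet no bound on its error, and it does not tell us which of its points really belong to $D$.

The second defect is repaired with winding numbers. A topological argument shows that the sum of two non-parallel arcs contains a solid region (compare [BJJ]). We will see that beside a typical near miss, at each of many scales, such regions fill a fixed fraction of some rectangle. A set with holes at many scales is small, by the mean porosity principle of [KR].

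The obstacle is that the rectangles can be thin and can point in many directions. Covering arguments for such families lose a logarithmic factor [Co], and paying it at every scale would spoil the exponent $\sqrt{\log m}$. We avoid the loss by showing that the directions at *all* scales can be read off from a single point of $b$. This step is in the spirit of dependent random choice [FS].

## 3. The Winding Algorithm

An *$N$-chain* is a sequence $\alpha_0,\dots,\alpha_N$ in $\mathbb R^2$ with $|\alpha_{i+1}-\alpha_i|\le1$. We extend chains and walks to real arguments by linear interpolation. Given two $N$-chains $\alpha,\beta$, put
$$\Phi(x,y)=\alpha(x)+\beta(y).$$
For intervals $I,J\subseteq[0,N]$ with integer endpoints, let $\Gamma(I,J)$ be the closed curve traced by $\Phi$ along the boundary of $I\times J$. A point $z$ is

1. *close* if $|z-\Phi(i,j)|\le4$ for some integers $i,j$;
2. *enclosed* if some $\Gamma(I,J)$ is at distance more than 4 from $z$ and has nonzero winding number about $z$;
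3. *undecided* if it is close and not enclosed.

**Winding Theorem.** *For any two $N$-chains, the number of undecided points of $\mathbb Z^2$ is $O(N^2\,2^{-c\sqrt{\log N}})$.*

*Proof.* In the Appendix. □

We apply this to walks with at most $m$ steps, translated so that $a_0=b_0=0$. The algorithm has an integer parameter $s$ with $1\le s\le m$.

1. Let $N=\lceil m/s\rceil$. Pad both walks to $Ns$ steps by repeating their last points.
2. Set $\alpha_i=a_{is}/s$ and $\beta_j=-b_{js}/s$.
3. Classify every $z\in\mathbb Z^2$ with $|z|\le2N+4$. No other point is close or enclosed.

There are $O(N^2)$ points and $O(N^4)$ curves, each with $O(N)$ edges. The time is therefore $O(N^7)$, and only $O(N)$ points of the walks are read. We call $sz+\{0,\dots,s-1\}^2$ the *tile* of $z$.

**Tile Theorem.** *If $z$ is enclosed, its tile is contained in $D$. If $z$ is not close, its tile is disjoint from $D\cup\partial_sD$.*

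*Proof.* Let $\Psi(x,y)=(a(sx)-b(sy))/s$. If $i,j$ are the integers nearest to $x,y$, then $\Psi(x,y)$ and $\Phi(x,y)$ are both within 1 of $\Phi(i,j)$. Let $t$ lie in the tile of $z$, so that $|t/s-z|<\sqrt2$.

If $t$ is within $s$ of $D$, then $z$ is within $\sqrt2+2<4$ of some $\Phi(i,j)$. Hence $z$ is close.

Suppose that $\Gamma(I,J)$ encloses $z$. On the boundary of $I\times J$, the linear homotopy from $\Phi-z$ to $\Psi-t/s$ moves each point by less than 4, so it avoids the origin. Thus $\Psi$ winds about $t/s$, and takes the value $t/s$ inside $I\times J$. So $t$ lies in the difference of a step of $a$ and a step of $b$. That difference is a unit square, a lattice segment or a point, and all its lattice points belong to $D$. □

Consequently $\partial_sD$ lies in the undecided tiles. These contain $O(s^2N^22^{-c\sqrt{\log N}})$ points, and $sN\le 2m$. This proves the upper bound in the Near-Miss Theorem.

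## 4. An Exact Algorithm

It remains to resolve the undecided tiles. We cannot simply list the pairs $(i,j)$ whose differences land there, since that may be all of them, as it is for two parallel segments. We instead hash modulo a prime and subtract the collisions, a known device (see, for example, [CDXZ]).

**Exact Counting Theorem.** *For two walks in $\mathbb Z^2$ with at most $m$ steps, $|D|$ and the set $\partial_1D$ can be computed deterministically in time $O(m^2\,2^{-c\sqrt{\log m}})$.*

*Proof.* Run the winding algorithm with $s=\lceil m^{6/7}\rceil$. Then $N=\Theta(m^{1/7})$ and the time is $O(m)$. Let $M$ be the number of undecided tiles.

The walks $a$ and $-b$ each visit $O(N)$ tiles. For a visited tile $A$, let $F_A$ be the sum of the monomials $X^xY^y$ over the points $sA+(x,y)$ of $a$ in that tile. Define $G_B$ from $-b$ in the same way, and let
$$H_Z=\sum_{A+B=Z}F_AG_B.$$
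The part of $D$ in tile $z$ is determined by the nonzero coefficients of the four polynomials $H_Z$ with $Z\in z-\{0,1\}^2$. So we need $H_Z$ only for $Z$ in a set $\mathcal Z$ of size at most $4M$.

Choose $L=\Theta(N)$ so that $\phi(Z)=Z_1+LZ_2$ is injective on a square containing $\mathcal Z$ and all the sums $A+B$. Call $(A,B,Z)$ a *collision* for a prime $p$ if $Z\in\mathcal Z$, $A+B\ne Z$, and $p$ divides $\phi(A+B)-\phi(Z)$. Its *cost* is the number of terms of $F_A$ times the number of terms of $G_B$. Let $Q=\lceil N\sqrt{M+1}\,\rceil$.

1. Try every prime in $[Q,2Q]$, and keep the prime $p$ whose collisions have least total cost.
2. By fast polynomial multiplication, compute
$$\Big(\sum_AF_AW^{\phi(A)\bmod p}\Big)\Big(\sum_BG_BW^{\phi(B)\bmod p}\Big)\bmod(W^p-1).$$
3. For each $Z\in\mathcal Z$, copy the coefficient of $W^{\phi(Z)\bmod p}$. Subtract $F_AG_B$ from the copy, term by term, for each collision $(A,B,Z)$. The result is $H_Z$.

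Step 1 takes time $O(N^6)$. A nonzero integer of size $O(N^2)$ has $O(1)$ prime factors in $[Q,2Q]$, and that interval contains $\Omega(Q/\log Q)$ primes. By averaging, the total cost for $p$ is $O(Mm^2\log m/Q)$.

Step 2 and the copying take time $Qs^2\log^{O(1)}m$, because $M=O(Q)$. The total time is therefore
$$m^2\,\frac{\sqrt{M+1}}{N}\,\log^{O(1)}m,$$
which has the stated form by the Winding Theorem.

We now know $D$ on every tile. This gives $|D|$, and a scan of the undecided tiles gives $\partial_1D$. □

## 5. Additive Approximation With and Without Randomness

The last section of [KLM] asks whether randomness is needed for approximate DNF counting. For planar walks and additive error, the analogous question has an unconditional answer. We assume that the walks are stored in arrays of known length. A *probe* reads one entry.

**Probe Theorem.** *Let $\varepsilon>0$ be below a suitable absolute constant and let $0<\delta\le\frac12$. Consider estimating $|D|$ to within $\varepsilon m^2$, for walks in $\mathbb Z^2$ with at most $m$ steps.*

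1. *A deterministic algorithm does this in time $2^{O(\log^2(1/\varepsilon))}$.*
2. *A Monte-Carlo algorithm does this with probability at least $1-\delta$ in expected time $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log(1/\delta))$.*
3. *If $m\ge2^{C\log^2(1/\varepsilon)}$, every deterministic algorithm makes $2^{\Omega(\log^2(1/\varepsilon))}$ probes on some pair of self-avoiding walks.*

*Proof.* Part 3 is proved in the Appendix. For the other parts, use the Winding Theorem to choose an integer $N_0=2^{O(\log^2(1/\varepsilon))}$ such that the undecided tiles contain at most $\varepsilon m^2/2$ points whenever $N\ge N_0$. Let $s=\max(1,\lfloor m/N_0\rfloor)$, so that $N\le2N_0$.

For part 1, if $m<N_0$ we list $D$. Otherwise we output $s^2$ times the number of enclosed tiles.

For part 2, let $D^+$ consist of the lattice points within $2\lfloor s/2\rfloor$ of some $a_{is}-b_{js}$. If $s=1$ then $D^+=D$. In every case $D\subseteq D^+\subseteq D\cup\partial_sD$, and so $|D^+\setminus D|\le\varepsilon m^2/2$.

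A trial chooses $t$ uniformly from $\{-2m,\dots,2m\}^2$, a set containing $D$, and tests whether $t\in D^+$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\delta))$ trials suffice.

The test is a hierarchical intersection test of the kind used in [Cl]. For $\sigma=s,2s,4s,\dots,2^{\lceil\log N\rceil}s$, call a pair $(x,y)$ of multiples of $\sigma$ in $[0,Ns]$ *live* if $|t-a_x+b_y|\le3\sigma$. Rounding a live pair down to multiples of $2\sigma$ gives a live pair at the next level. So all live pairs can be found from the top down, by examining four children of each live pair. The live pairs at the bottom level decide whether $t\in D^+$.

Each level has $O(m^2/\sigma^2)$ pairs, and each is live with probability $O(\sigma^2/m^2)$. A trial therefore takes expected time $O(\log N_0)$. □

## 6. A Lower Bound for Exact Counting

The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The *Orthogonal Vectors hypothesis* says that for every $\gamma>0$ there is a $K$ such that this cannot be decided in time $O(n^{2-\gamma})$ when $d=K\log n$. It follows from the Strong Exponential Time Hypothesis [Wi].

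**Orthogonal Vectors Theorem.** *Given two lists of $n$ vectors in $\{0,1\}^d$, where $n\ge2$ and $d\ge1$, one can construct in time $nd\,2^{O(\sqrt{\log n})}$ three self-avoiding walks $a,a',b$ in $\mathbb Z^2$ such that the number of orthogonal pairs is $|D(a',b)|-|D(a,b)|$.*

*Proof.* In the Appendix. □

Under the hypothesis, then, $|D|$ cannot be computed in time $O(m^{2-\gamma})$. In this respect the problem differs from 3SUM, which is now known to be truly subquadratic [AV]. Even a running time of $m^22^{-\omega(\sqrt{\log m})}$ would count orthogonal pairs in time $n^22^{-\omega(\sqrt{\log n})}$ for every $d=2^{O(\sqrt{\log n})}$.

## 7. Other Applications and Summary

The Near-Miss Theorem has a continuous form. Let $a,b$ be plane curves of length at most 1, and let $0<s\le1$. The translations that bring $b$ within $s$ of $a$ without making them meet have area $O(2^{-c\sqrt{\log(1/s)}})$. To see this, parametrize the curves as 1-Lipschitz maps on $[0,1]$ and put $N=\lfloor1/s\rfloor$. The proof of the Tile Theorem applies to the chains $Na(i/N)$ and $-Nb(j/N)$, with squares of side $1/N$ as tiles.

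The restriction to the plane is necessary. In $\mathbb Z^3$, two perpendicular segments have more than $2m^2$ near misses.

Our constant $c$ is very small, and we have not determined its best value. Also, an additive error of $\varepsilon m^2$ says little when $|D|$ is much smaller than $m^2$. We leave open whether $|D|$ can be approximated deterministically to a fixed *relative* error in nearly linear time.

## Appendix: Proof of Theorems

We begin with the lemmas for the Winding Theorem.

**Lemma 1.** *Let $I=[i,i']$, $J=[j,j']$, $p=\alpha_{i'}-\alpha_i$ and $q=\beta_{j'}-\beta_j$. The points about which $\Gamma(I,J)$ has nonzero winding number lie in $\Phi(I\times J)$ and have area at least $|\det(p,q)|$.*

*Proof.* The inclusion is standard. Assume $\det(p,q)\ne0$ and let $\Lambda=\mathbb Zp+\mathbb Zq$. Glue opposite sides of $I\times J$. Then $\Phi$ induces a map from this torus to $\mathbb R^2/\Lambda$. Straightening both arcs, with their endpoints fixed, deforms the map to an affine homeomorphism, so its degree is $\pm1$.

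For almost every $z$, the degree is the sum of the signs of the Jacobian at the preimages of $z+\Lambda$. This equals the sum of the winding numbers of $\Gamma(I,J)$ about the points of $z+\Lambda$. So the set in question meets almost every coset of $\Lambda$. □

We may assume that $N$ exceeds any given constant. Put
$$K=\big\lfloor\tfrac12\sqrt{\log N}\big\rfloor,\qquad\rho=2^K,\qquad R_k=\rho^{4k}\quad(0\le k\le K).$$
Then $R_K\le N$. A *$k$-cell* is a square $R_k(z+[0,1)^2)$ with $z\in\mathbb Z^2$.

Let $U$ be the set of undecided lattice points. It is contained in a union $\Omega$ of $K$-cells with area $O(N^2)$. A cell is *empty* if it contains no point of $U$. Assign to each $t\in U$ a pair $(i,j)$ with $|t-\Phi(i,j)|\le4$. Each pair is assigned to at most 81 points.

Fix a *scale* $k\in\{1,\dots,K\}$ and write $r=R_k/\rho=\rho^3R_{k-1}$. Thus $\rho^3\le r\le N/\rho$. The *base* of an index $i$ is $\bar i=r\lfloor i/r\rfloor$. There are at most $2N/r$ bases.

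Call $i$ *slow* for $\alpha$ if no index $i'$ with $\bar i<i'\le\min(N,\bar i+\rho r)$ satisfies $|\alpha_{i'}-\alpha_{\bar i}|\ge r$. Otherwise take the first such $i'$ and put
$$I=[\bar i,i'],\qquad u=u_k(i)=\alpha_{i'}-\alpha_{\bar i}.$$
Then $i\in I$ and $|u|\ge r$. The arc $\alpha(I)$ has length at most $\rho r$ and stays within $2r$ of $\alpha_{\bar i}$. Define slow indices, $J$ and $v=v_k(j)$ for $\beta$ in the same way.

When neither $i$ nor $j$ is slow, put
$$h=\frac1r\max_{x\in I,\ y\in J}\big|\det\big(\alpha(x)-\alpha_{\bar i},\ \beta(y)-\beta_{\bar j}\big)\big|\le4r.$$
The maximum is attained at integers. All these objects depend only on the two bases.

For nonzero vectors, $\sin(u,v)$ denotes the absolute value of the sine of the angle between them. It satisfies the triangle inequality. Let $P(\theta;\ell,w)$ be the rectangle centered at $\Phi(\bar i,\bar j)$ with half-side $\ell$ along $\theta$ and half-side $w$ across it.

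**Lemma 2.** *If $\sin(u,\theta)\le\sin(u,v)$, then $\Phi(I\times J)\subseteq P(\theta;4r,8h)$.*

*Proof.* We have $\sin(u,v)\le hr/(|u||v|)\le h/r$, so $\sin(v,\theta)\le2h/r$. Let $p=\alpha(x)-\alpha_{\bar i}$ with $x\in I$. Then $|p|\le2r$ and $|p|\sin(p,v)\le hr/|v|\le h$. Hence the component of $p$ across $\theta$ is at most $h+2r\cdot2h/r=5h$.

Similarly, using $u$ in place of $v$, the component of $\beta(y)-\beta_{\bar j}$ across $\theta$ is at most $h+2r\cdot h/r=3h$. □

A point $t\in U$ with assigned pair $(i,j)$ is *exceptional* at scale $k$ if

- (a) $i$ or $j$ is slow, or
- (b) neither is slow and $h<r/\rho$, or
- (c) $t$ is within $80r$ of the boundary of its $k$-cell.

**Lemma 3.** *At each scale there are $O(N^2/\rho)$ exceptional points.*

*Proof.* (a) Choose the least slow base of $\alpha$, then the least slow base more than $\rho r$ beyond it, and so on. At most $2N/(\rho r)$ bases are chosen. If $i$ is slow, then $\alpha_i$ is within $2r$ of the point of $\alpha$ at a chosen base. Every $\beta_j$ is within $r$ of $\beta_{\bar j}$. So the points $t$ with slow $i$ lie in $O(N^2/(\rho r^2))$ discs of radius $3r+4$. The case of slow $j$ is symmetric.

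(b) Apply Lemma 2 with $\theta=u$. For each of the $O(N^2/r^2)$ pairs of bases, the points concerned lie within 4 of a rectangle with half-sides $4r$ and $8r/\rho$. There are $O(r^2/\rho)$ such lattice points.

(c) These points form an $O(r/R_k)=O(1/\rho)$ fraction of the lattice points of $\Omega$. □

Let $U'$ consist of the points of $U$ that are exceptional at no scale.

**Lemma 4.** *Let $t\in U'$, fix a scale $k$, and suppose $\sin(u,\theta)\le\sin(u,v)$. Then $P=P(\theta;5r,9h)$ contains the $(k-1)$-cell of $t$ and lies in the $k$-cell of $t$. At least $1/360$ of its area is covered by empty $(k-1)$-cells.*

*Proof.* Let $\eta=2R_{k-1}+4\le6r/\rho^3$. Since $h\ge r/\rho$, we have $\eta\le\min(r,h)$. The $(k-1)$-cell of $t$ is within $\eta$ of $\Phi(i,j)$, so it lies in $P$ by Lemma 2. Since $h\le4r$, the diameter of $P$ is less than $80r$. Hence $P$ lies in the $k$-cell of $t$.

Let the integers $x,y$ attain the maximum defining $h$, and let $\Gamma=\Gamma([\bar i,x],[\bar j,y])$. By Lemmas 1 and 2, the points about which $\Gamma$ has nonzero winding number lie in $P$ and have area at least $hr$.

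The length of $\Gamma$ is at most $4\rho r$. So its $\eta$-neighborhood has area $O(\eta\rho r)=O(r^2/\rho^2)$, which is at most $hr/2$ for large $\rho$.

Let $z$ have nonzero winding number and lie outside this neighborhood. Every point of the $(k-1)$-cell of $z$ has the same winding number and is more than 4 from $\Gamma$. All these points are enclosed, so the cell is empty. Thus empty cells cover area at least $hr/2$ of $P$, whose area is $180hr$. □

**Lemma 5.** *Let $\gamma=1/3240$ and fix nonzero vectors $\theta_1,\dots,\theta_K$. Call $t\in U'$, with assigned pair $(i,j)$, aligned at scale $k$ if*
$$\sin(u_k(i),\theta_k)\le\sin(u_k(i),v_k(j)).$$
*Then $O(N^2(1+\gamma)^{-K/2})$ points are aligned at $K/2$ or more scales.*

*Proof.* Fix a $k$-cell. Within it, let $E$ be the union of the empty $(k-1)$-cells. Let $V$ be the union of the $(k-1)$-cells that contain a point aligned at scale $k$.

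The rectangles that Lemma 4 gives for these aligned points cover $V$ and lie in the $k$-cell. They all have direction $\theta_k$ and the same length. Select a disjoint subfamily greedily, widest first. Every rectangle meets a selected rectangle that is at least as wide, and so lies in the threefold dilate of that rectangle. Hence
$$\operatorname{area}(V)\le9\cdot360\cdot\operatorname{area}(E).$$

Define $f_k$, in every $k$-cell, to be $1+\gamma$ on $V$, $0$ on $E$, and $1$ elsewhere. Then $f_k$ is constant on $(k-1)$-cells and has mean at most 1 on each $k$-cell. Integrating out $f_1$, then $f_2$, and so on, we obtain
$$\int_\Omega f_1f_2\cdots f_K\le\operatorname{area}(\Omega)=O(N^2).$$
On the $0$-cell of a point of $U'$, every factor is at least 1. If the point is aligned at $K/2$ or more scales, the product there is at least $(1+\gamma)^{K/2}$. These $0$-cells are disjoint and have area 1. □

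*Proof of the Winding Theorem.* Consider only indices that are slow at no scale. Let $w(i,j)\le81$ be the number of points of $U'$ assigned to $(i,j)$. Say that $j'$ *guides* $(i,j)$ if
$$\sin(u_k(i),v_k(j'))\le\sin(u_k(i),v_k(j))$$
for at least $K/2$ scales $k$. For each fixed $j'$, Lemma 5 with $\theta_k=v_k(j')$ gives
$$\sum_{(i,j)\text{ guided by }j'}w(i,j)=O\big(N^2(1+\gamma)^{-K/2}\big).$$

For any $i,j,j'$, at each scale the defining inequality or its reverse holds. So either $j'$ guides $(i,j)$ or $j$ guides $(i,j')$. By the Cauchy–Schwarz inequality,
$$\frac{|U'|^2}{N+1}\le\sum_{i,j,j'}w(i,j)\,w(i,j')\le2\cdot81\sum_{j'}\ \sum_{(i,j)\text{ guided by }j'}w(i,j)=O\big(N^3(1+\gamma)^{-K/2}\big).$$
Together with Lemma 3 this yields
$$|U|=O\big(N^2(1+\gamma)^{-K/4}+N^2K2^{-K}\big).\qquad\square$$

We turn to the lower bounds. The next lemma is a version of the recursive comb construction of [ABBOR].

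**Lemma 6.** *Let $k\ge1$ and $n=2^{k^2}$. There are trees $\mathcal A,\mathcal B$, each made of $n2^{O(k)}$ unit lattice edges and each with $n$ distinguished leaves, called tips, such that:*

1. *the trees have the same bounding box;*
2. *every tip is the right end of a horizontal edge;*
3. *if $p,q$ are tips of $\mathcal A,\mathcal B$, the only solution of $x+y=p+q$ with $x\in\mathcal A$ and $y\in\mathcal B$ is $(x,y)=(p,q)$.*

*Proof.* We build the trees in stages. At each stage property 3 holds, both trees have bounding box $[0,w]\times[0,h]$, both meet the vertical axis only at the origin, and every tip has first coordinate greater than $w/2$. At stage 0 both trees are $[0,1]\times\{0\}$, with tip $(1,0)$.

Let $\rho=2^k$. To pass to the next stage, reflect both trees in the diagonal and put $L=2\rho(2h+1)$. Each new tree consists of the segment $[0,L]\times\{0\}$ and copies of the corresponding reflected tree, attached at their origins. One tree receives $\rho$ copies, at the points $(L-e(2h+1),0)$ for $0\le e<\rho$. The other receives one copy, at $(L,0)$. The two roles alternate from stage to stage. The new tips are the copies of the old tips.

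The new box is $[0,L+h]\times[0,w]$, and every new tip has first coordinate at least $L/2+2h+1$. To check property 3, suppose $x+y=p+q$. The second coordinate of $p+q$ exceeds $w$, so neither $x$ nor $y$ lies on a new segment. The copies have width $h$ and are spaced $2h+1$ apart. So the first coordinate forces $x$ and $y$ into the same copies as $p$ and $q$, and induction gives $(x,y)=(p,q)$.

After $2k$ stages each tree has $\rho^k=n$ tips. Property 2 holds because the number of reflections is even.

The widths satisfy $w_{i+1}\le7\rho\max(1,w_{i-1})$, with $w_{-1}=0$ and $w_0=1$. Hence $w_i\le(7\rho)^{\lceil i/2\rceil}$. The segment added at stage $i$ has at most $\rho^{\lceil(2k-i)/2\rceil}$ copies in the final tree. So each tree has at most $(2k+1)7^k\rho^{k+1}=n2^{O(k)}$ edges. □

We now turn the trees into self-avoiding walks. For $d\ge0$ let $g=3d+10$. Let $\mathcal A^*$ and $\mathcal B^*$ be the closed $g$-neighborhoods, in the maximum norm, of $10g\mathcal A$ and $-10g\mathcal B$. Each is bounded by a simple lattice polygon whose sides have length at least $2g$.

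Each tip gives a vertical side of length $2g$, its *cap*. The caps of $\mathcal A^*$ face right and those of $\mathcal B^*$ face left. Translating $\mathcal B^*$ by
$$\tau(p,q)=10g(p+q)+(2g+2,0)$$
puts the cap of $q$ two units to the right of the cap of $p$. The vectors $\tau(p,q)$ are distinct by property 3.

We describe modifications of the caps in this position, with the cap of $p$ centered at $(0,0)$ and the cap of $q$ at $(2,0)$.

- A *lock* for $u\in\{0,1\}^d$ removes the slot $(-4,0]\times(0,3)$ from $\mathcal A^*$. It also adds the tooth $[0,1]\times[3l+3,3l+4]$ for each $l\in\{1,\dots,d\}$ with $u_l=1$.
- A *key* for $v\in\{0,1\}^d$ adds the finger $[-3,2]\times[1,2]$ to $\mathcal B^*$. It also adds the tooth $[1,2]\times[3l+3,3l+4]$ for each $l$ with $v_l=1$.
- A lock may carry a *marker*, the added square $[-4,-3]\times[1,2]$, or a *notch*, the removed square $(-5,-4]\times(1,2)$.

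The modified regions are still bounded by simple polygons. Their boundary lattice points, in order, form self-avoiding walks $a,b$ with $gn2^{O(k)}$ steps.

The two regions have the same height, so neither fits in the interior of the other. Therefore *a lattice vector $t$ lies in $D(a,b)$ exactly when the second region, translated by $t$, meets the first.* This remains true if both regions are dilated by the same positive integer.

**Lemma 7.** *Suppose $p$ has a lock for $u$ and $q$ has a key for $v$. Then $\tau(p,q)\in D(a,b)$ if and only if the lock has a marker or $u\cdot v\ne0$.*

*Proof.* Each region is a union of pieces, one for each edge of its tree. Each piece lies within $g+5$ of its dilated edge in the maximum norm.

Suppose that two pieces meet under $\tau(p,q)$. Since $2(g+5)+2g+2<10g$, the corresponding edges of $\mathcal A$ and $p+q-\mathcal B$ are at distance less than 1. Being lattice edges, they intersect. By property 3 they are the two edges at $p$.

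Before modification, these two pieces lie in $x\le0$ and $x\ge2$. The finger lies in the slot and touches the lock only if there is a marker. Two teeth touch exactly when they have the same index $l$. □

*Proof of the Orthogonal Vectors Theorem.* Apply Lemma 6 with $k=\lceil\sqrt{\log n}\,\rceil$, which gives between $n$ and $n2^{O(\sqrt{\log n})}$ tips. Install a lock for each vector of the first list and a key for each vector of the second, and leave the other caps unchanged. Let $a$ have no markers or notches, and let $a'$ have a marker in every lock. Then $D(a,b)\subseteq D(a',b)$. By Lemma 7, it suffices to show that every $t\in D(a',b)\setminus D(a,b)$ equals $\tau(p,q)$ for a lock $p$ and a key $q$.

The closed polygon $b+t$ avoids $a$ and passes through $(-3,1)$ or $(-3,2)$ in the coordinates of some lock. Each of these points has only two neighbors outside $a$. So the polygon contains the path
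$$(-2,1),\ (-3,1),\ (-3,2),\ (-2,2).$$
It is not a 4-cycle, so both ends continue to the right. Thus it has a vertical side of length 1 between two sides of length at least 2. In $b$, only the end of a finger has this form. Hence $t=\tau(p,q)$. □

*Proof of the lower bound in the Near-Miss Theorem.* Take $d=0$, and install a lock or key at every tip, with no markers or notches. By Lemma 7, $\tau(p,q)\notin D$. On the other hand $\tau(p,q)-(1,0)\in D$, because the finger then reaches the end of the slot. This gives $n^2$ near misses with $n2^{O(k)}$ steps, where $n=2^{k^2}$.

Given $m$, take the largest $k$ for which the walks have at most $m$ steps. Then $n\ge m2^{-O(\sqrt{\log m})}$. Bounded values of $m$ are covered by increasing $C$. □

*Proof of part 3 of the Probe Theorem.* Use the same regions, but put a notch in every lock. Their perimeters are at most $m_0=n2^{C_1k}$ for an absolute constant $C_1$. Let $k$ be the largest integer with $2^{2C_1k}<1/(16\varepsilon)$. Then $k=\Theta(\log(1/\varepsilon))$, and $m\ge m_0$ if $C$ is large enough.

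Dilate both regions by $\sigma=\lfloor m/m_0\rfloor$, and start the walks away from the locks and keys. Replacing a notch by a marker exchanges one detour of $3\sigma$ steps for another. All other entries of the arrays are unchanged, and $D$ can only grow.

Before dilation, the real translations at which the regions meet form a union of closed unit lattice squares. With notches everywhere, this set omits $\tau(p,q)$ by Lemma 7, so it omits all of $\tau(p,q)+(-1,0]^2$. Once lock $p$ has a marker, the set contains $\tau(p,q)+(-1,0]^2$ for every $q$, since the finger then covers the corner $(-3,1)$ of the marker. These squares are disjoint, and after dilation each contains $\sigma^2$ lattice points.

Suppose that a deterministic algorithm makes fewer than $n/2$ probes on the input with notches everywhere. Replace every unprobed notch by a marker. The output is unchanged, but $|D|$ increases by at least
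$$\frac{n^2\sigma^2}{2}\ge\frac{m^2\,2^{-2C_1k}}{8}>2\varepsilon m^2.$$
So the algorithm fails on one of the two inputs. A correct algorithm therefore makes at least $n/2=2^{\Omega(\log^2(1/\varepsilon))}$ probes. □
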